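# Escaping Every Local Minimum in Non-convex Matrix Sensing: A Deterministic Method with Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized matrix sensing can have spurious local minima once its restricted isometry constant reaches $1/2$. Shen et al. recently proposed leaving such minima deterministically, by simulating a tensor lifting inside the original matrix space. Their multi-step theorem asserts an unquantified decrease, and only for minima in a certain annulus around the ground truth. We show that no local minimum meets its hypotheses. We then prove an escape theorem with no restriction on the starting point.

For any restricted isometry constant below one at order $2r$, our deterministic method divides the noiseless loss by four without leaving rank $r$. It evaluates $2^{O(r^2K)}$ gradients, where $K$ is a condition number of the sensing operator. This count has no other dependence on the matrix size or the number of measurements. Repeating the step gives global linear convergence, which is stable under noise.

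The exponential cost is necessary. The exponent $r^2K$ is optimal for first-order methods on general restricted-isometric losses. Under the randomized Exponential Time Hypothesis, obtaining any decrease from a given local minimum takes time $2^{K/\operatorname{polylog}K}$, even in noiseless rank-one sensing.

## 1 Introduction

A local method that reaches a spurious local minimum receives no indication of where better points lie. Theory offers two main responses. One assumes that the problem is so well conditioned that spurious minima do not exist. The other enlarges the search space, by raising the rank, relaxing to a convex program, or lifting to tensors.

Shen, Yang, He, Gao, Zheng and Ma [1] proposed a third response: keep the original variables and compute a deterministic jump to a better point. Their jumps are built from the lowest eigenvector of the matrix gradient. This raises two questions. From which local minima is such an escape possible, and what does it cost?

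We show that escape is possible from all of them. The key fact is that at any point of large loss, either the gradient points toward a solution, or a few of the lowest eigenvectors of the matrix gradient carry a proportionate share of the error. In both cases, a move that takes $O(c)$ bits to describe removes $c$ units of squared distance to the solution. An entire escape path therefore has a description whose length does not involve the dimension, and all such descriptions can be tried.

Section 2 reviews earlier work, and Section 3 states the results informally. Section 4 develops the escape mechanism, Section 5 proves the lower bounds, and Section 6 concludes.

### 1.1 Problem Setup and Preliminaries

**Problem Setup.** Let $\mathcal A$ be a linear map from symmetric $n\times n$ matrices to $\mathbb R^m$, and let $b\in\mathbb R^m$. We study

$$\min_{X\in\mathbb R^{n\times r}}h(X):=f(XX^\top),\qquad f(M):=\tfrac12\|\mathcal A(M)-b\|^2. \tag{P}$$

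The problem is *noiseless* if $b=\mathcal A(M^\star)$ for some $M^\star\succeq0$ of rank at most $r$. Our standing assumption is that, for some $\mu>0$,

$$\|\mathcal A(D)\|^2\ge\mu\|D\|^2\qquad\text{whenever }\operatorname{rank}D\le2r. \tag{1}$$

Then $h$ is coercive and attains its minimum $h^\star$.

**Short Preliminaries.** The restricted isometry property with constant $\delta_p$ ($\delta_p$-RIP) states that $\|\mathcal A(D)\|^2/\|D\|^2\in[1-\delta_p,1+\delta_p]$ for nonzero $D$ of rank at most $p$. Any $\delta_{2r}<1$ gives (1) with $\mu=1-\delta_{2r}$. For every integer $p\ge1$, put

$$L_p:=\max\{\|\mathcal A(D)\|^2:\ \|D\|=1,\ \operatorname{rank}D\le p\}.$$

**Definition 1.1 (Admissible condition number).** A positive integer $K$ is *admissible* if $L_{3200rK}\le\mu K$.

The value $K=\lceil\|\mathcal A\|_{\rm op}^2/\mu\rceil$ is always admissible. So is $K=\lceil(1+\delta_p)/(1-\delta_p)\rceil$ if RIP holds at an order $p\ge3200rK$. The definition asks for no lower isometry bound beyond rank $2r$.

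**Basic Example.** Let $n\ge3r$ and $H=\operatorname{diag}(I_r,-\frac14I_{2r},0)$. Let $\mathcal A$ be the orthogonal projection onto $H^\perp$, and let $M^\star=\operatorname{diag}(I_r,0)$. The top $2r$ singular values of $H$ carry $17/18$ of its squared norm. Hence $\mu=1/18$, and $K=18$ is admissible.

The matrix $M^\star-H\succeq0$ has rank $2r$, the same measurements as $M^\star$, and half its trace. Trace minimization therefore fails, and every search rank of at least $2r$ has incorrect global minimizers. Our method recovers $M^\star$. These conclusions persist, with $K=54$ and with high probability, after composing $\mathcal A$ with a Gaussian map having $O(nr)$ rows [14].

### 1.2 Notation

The unadorned norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_*$ is the nuclear norm. For a symmetric matrix $S$, we write $\lambda_1\le\dots\le\lambda_n$ for its eigenvalues and $u_1,\dots,u_n$ for orthonormal eigenvectors. This reverses the order used in [1].

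We write $\|S\|_{(p)}$ for the Euclidean norm of the $\min(p,n)$ largest singular values of $S$. It equals the maximum of $\langle S,D\rangle$ over unit-norm symmetric $D$ of rank at most $p$. Consequently,

$$\|\mathcal A^*(e)\|_{(p)}\le\sqrt{L_p}\,\|e\|\qquad\text{for all }e\in\mathbb R^m. \tag{2}$$

## 2 Background and Related Work

### 2.1 Benign Landscapes and Over-parameterization

Noiseless sensing has no spurious local minima when $\delta_{2r}<1/2$, and this constant is sharp [3, 4]. If the true rank $r^\star$ is smaller than $r$, the condition $\delta_{r+r^\star}<1/(1+\sqrt{r^\star/r})$ suffices [3].

Nuclear norm minimization succeeds when $\delta_{tr^\star}<\sqrt{1-1/t}$ for some $t\ge4/3$ [5]. The same threshold governs global minimizers of the rank-restricted matrix LASSO [6]. Greedy and local search methods tolerate any condition number, but they increase the rank and require a lower isometry bound at the increased rank [7]. A conditional barrier for the analogous sparse problem appears in [8]. None of these guarantees covers an arbitrary constant below one at order $2r^\star$.

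### 2.2 Tensor Lifting and Simulated Escape

Ma, Molybog, Lavaei and Sojoudi [2] introduced tensor lifting to turn spurious minima into saddle points. Shen et al. [1] simulate that lifting and obtain two results.

Their single-step theorem gives a decrease when a computable score exceeds one. Their main, multi-step theorem proposes multiples of $u_1q^\top$ and $E\hat X$ as escape points. Here $u_1$ is the lowest eigenvector of $\nabla f(\hat X\hat X^\top)$, the triple $(\sigma,v,q)$ is the smallest nonzero singular triple of $\hat X$, and $E=\mathcal A^*\mathcal A(u_1v^\top+vu_1^\top)$.

Write $d=\|\hat X\hat X^\top-M^\star\|$ and $r_2=2\frac{1+\delta}{1-\delta}\sigma^2\operatorname{tr}M^\star$. The formal multi-step theorem assumes that $r_2/2\le d^2\le r_2$ and that the lifting order exceeds $(1-\log_2(r_2/d^2))^{-1}$. A finite order thus requires $d^2>r_2/2$, which never holds at a local minimum.

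**Proposition 2.1.** *In the noiseless problem with $\delta_{2r}\le\delta<1$, every nonzero local minimum satisfies $d^2\le r_2/2$.*

*Proof.* Let $S=\nabla f(\hat X\hat X^\top)$ and assume $d>0$. Stationarity gives $S\hat X=0$, so

$$(1-\delta)d^2\le\langle S,\hat X\hat X^\top-M^\star\rangle=-\langle S,M^\star\rangle\le-\lambda_1\operatorname{tr}M^\star .$$

Thus $\lambda_1<0$ and $u_1\perp v$. The standard second-order test along $u_1q^\top$, also used in [1], gives

$$0\le2\lambda_1+\sigma^2\|\mathcal A(u_1v^\top+vu_1^\top)\|^2\le2\lambda_1+2(1+\delta)\sigma^2.$$

Combining the two displays proves the claim. ∎

### 2.3 Enumeration in Spectral Subspaces

Keeping a few singular directions and enumerating within them is an established way to optimize tensors of bounded Frobenius norm [9, 10]. It does not directly give a dimension-free bound for (P), whose quartic part has Frobenius norm of order $n$ even when $\mathcal A$ is the identity. Parameterized algorithms are also known for regularized low-rank approximation with structured entrywise weights [11].

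We truncate the gradient afresh at every step and charge each guess to the progress it makes. The preconditioner comes from [12], and the alignment estimates are variants of those in [13]. Tracking the distance to a solution in place of the loss is the classical argument for subgradient methods.

The lower bounds use the hidden-region technique of oracle complexity, Ta-Shma's proof of the isolation lemma [16], and a symmetry constraint in the spirit of the product test of Harrow and Montanaro [17].

## 3 Main Results

### 3.1 Spectral Escape Mechanism

**Theorem 3.1 (Escape from every point, informal).** *Suppose $\delta_{2r}<1$ and $K$ is admissible. From any $\hat X$, a deterministic search over $2^{O(r^2K)}$ points of $\mathbb R^{n\times r}$ finds $\check X$ with*

$$\sqrt{h(\check X)}\le\sqrt{h^\star}+\tfrac12\sqrt{h(\hat X)}.$$

*In the noiseless case $h(\check X)\le h(\hat X)/4$, and repetition converges linearly to $M^\star$.*

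The point $\hat X$ need not be stationary. There is no score to check, no condition on the distance to $M^\star$, and no dependence on the singular values of $\hat X$ or $M^\star$. The cost is polynomial whenever $r^2K=O(\log n)$.

### 3.2 The Cost of Escape

**Theorem 3.2 (Optimality, informal).** *For general losses satisfying RIP with a fixed constant, escape takes $2^{\Theta(r^2K)}$ value and gradient queries in the worst case. For noiseless rank-one sensing, finding any point below a given spurious local minimum takes time $2^{K/\operatorname{polylog}K}$, unless the randomized Exponential Time Hypothesis fails.*

Under that hypothesis, no efficiently computable formula escapes all local minima.

## 4 Spectral Escape (Upper Bound)

The proof of Theorem 3.1 has three parts.

- Section 4.1 defines the moves and counts the paths of bounded cost.
- Section 4.2 shows that one such path reaches a point where the gradient has little correlation with the error.
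- Section 4.3 shows that this point has small loss.

### 4.1 Moves and Paths

Fix $\hat X$, a radius $R>0$, and an integer $p\ge1$. Set

$$P:=\Big(\hat X^\top\hat X+\frac R{\sqrt r}I_r\Big)^{1/2},\qquad\rho:=\frac R{\sqrt{rp}}.$$

Both remain fixed during the search. At a point $X$, let $S=\nabla f(XX^\top)$. List the orthonormal matrices

$$u_1e_1^\top,\dots,u_1e_r^\top,\ u_2e_1^\top,\dots,u_ne_r^\top$$

as $W_1,\dots,W_{nr}$, and put $W_j=0$ for $j>nr$. Two kinds of move are allowed.

- The **gradient move** has cost 1. If $G:=SXP^{-1}\ne0$, it sends $X$ to $X-\rho\,GP^{-1}/\|G\|$.
- A **spectral move** of integer cost $c\ge1$ is specified by $a\in\mathbb Z^c$ with $\|a\|_1\le c$. It sends $X$ to $X-\rho\sum_{j\le c}a_jW_jP^{-1}$.

> **Algorithm 1 (Spectral Escape).** Given $(\hat X,R,p)$, enumerate depth-first all sequences of moves from $\hat X$ of total cost at most $4rp$, recomputing $S$ after each move. Return a visited point $\check X$ of least loss.

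The loss may rise along a path, which allows the path to leave a basin of attraction.

**Lemma 4.1.** *Algorithm 1 visits at most $2^{16rp}$ points.*

*Proof.* There are at most four moves of cost 1, and at most $2^c\binom{2c}c\le8^c$ moves of cost $c\ge2$. An integer $T\ge1$ has $2^{T-1}$ compositions, so at most $16^T/2$ paths have total cost $T$. Sum over $T\le4rp$ and add the empty path. ∎

### 4.2 Progress per Unit of Cost

Let $Z\in\mathbb R^{n\times r}$ satisfy $\|\hat X\hat X^\top-ZZ^\top\|\le R$. After multiplying $Z$ on the right by an orthogonal matrix, we may assume that $\hat X^\top Z$ is symmetric and positive semidefinite. The analysis uses the potential

$$\Phi(X):=\|(X-Z)P\|^2.$$

**Lemma 4.2 (Initial potential).** $\Phi(\hat X)\le4R^2$.

**Proposition 4.3 (Progress).** *Suppose $\Phi(X)\le4R^2$. Either some move of cost $c$ lowers $\Phi$ by at least $c\rho^2$, or*

$$\langle S,XX^\top-ZZ^\top\rangle\le14R\sqrt{r/p}\;\|S\|_{(p)}. \tag{3}$$

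The proofs are in Appendix A. The left side of (3) splits into a term linear in $X-Z$ and a quadratic term. The gradient move controls the first, and the spectral moves control the second. Only the symmetry of $S$ is used.

**Corollary 4.4.** *Algorithm 1 visits a point satisfying (3).*

*Proof.* Start at $\hat X$ and, while (3) fails, take the move supplied by Proposition 4.3. The potential starts at no more than $4R^2$, decreases, and stays nonnegative. The total cost is therefore at most $4R^2/\rho^2=4rp$. ∎

### 4.3 Formal Theorem and Limitations of Spectral Escape

**Theorem 4.5 (Escape from every point, formal).** *Assume (1). Let $b$ be arbitrary, and let $\hat X\in\mathbb R^{n\times r}$ satisfy $h(\hat X)>0$. For any $p\ge1$, Algorithm 1 with $R=\sqrt{8h(\hat X)/\mu}$ returns $\check X$ such that*

$$\sqrt{h(\check X)}\le\sqrt{h^\star}+\theta_p\sqrt{h(\hat X)},\qquad\theta_p:=28\sqrt{\frac{rL_p}{\mu p}}. \tag{4}$$

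*It visits at most $2^{16rp}$ points and computes one value, one gradient and one eigendecomposition at each. In particular:*

1. *Every point that is not a global minimizer is strictly improved for all sufficiently large $p$.*
2. *If $K$ is admissible and $p=3200rK$, then $\theta_p<1/2$. In the noiseless case, $h(\check X)\le h(\hat X)/4$.*
3. *Let $b=\mathcal A(M^\star)+\xi$, where $M^\star\succeq0$ has rank at most $r$. With $p$ as in part 2, $t$ successive calls from any $X_0$, stopping if the loss vanishes, give*

$$\|X_tX_t^\top-M^\star\|\le\frac{3\|\xi\|+2^{-t}\sqrt{2h(X_0)}}{\sqrt\mu}.$$

*Proof.* Let $Z$ minimize $h$, and write $e(X)=\mathcal A(XX^\top)-b$. By (1),

$$\|\hat X\hat X^\top-ZZ^\top\|\le\frac{\|e(\hat X)\|+\|e(Z)\|}{\sqrt\mu}\le\frac{2\|e(\hat X)\|}{\sqrt\mu}=R.$$

Take the point $X$ from Corollary 4.4. Since $S=\mathcal A^*(e(X))$, inequalities (2) and (3) give

$$\|e(X)\|^2=\langle S,XX^\top-ZZ^\top\rangle+\langle e(X),e(Z)\rangle\le\Big(14R\sqrt{rL_p/p}+\|e(Z)\|\Big)\|e(X)\|.$$

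This proves (4), because $h(\check X)\le h(X)$.

Part 1 follows from $L_p\le\|\mathcal A\|_{\rm op}^2$, which gives $\theta_p\to0$. Part 2 follows from $28/\sqrt{3200}<1/2$. For part 3, we have $\|e(Z)\|\le\|\xi\|$, so iterating (4) gives $\|e(X_t)\|\le2\|\xi\|+2^{-t}\|e(X_0)\|$. Now apply (1) to $\mathcal A(X_tX_t^\top-M^\star)=e(X_t)+\xi$. ∎

**Remark 4.6 (Inexact computation).** Proposition 4.3 holds for any symmetric $S$, including a numerical approximation of the gradient. Rounding an iterate by at most $\rho^2/(10R)$ in the norm $\|(\cdot)P\|$ raises $\Phi$ by at most $\rho^2/2$. Doubling the cost budget absorbs this.

The constants are large and have not been optimized, so Theorem 4.5 is a complexity guarantee and full enumeration is not a practical solver. Moreover, $K$ can grow with $n$ while $\delta_{2r}$ stays fixed. The next section shows that an exponential dependence on $K$ cannot be avoided.

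## 5 Optimality of the Escape Cost (Lower Bounds)

### 5.1 A Loss with a Hidden Minimizer

Let $\mathcal F(r,K)$ consist of the $C^1$ functions $f$ on symmetric matrices, of any size, with the following properties. There is $M^\star\succeq0$ of rank at most $r$ such that $f(M^\star)=0$ and

$$\tfrac1{10}\|D\|^2\le\langle\nabla f(M+D)-\nabla f(M),D\rangle\le4\|D\|^2\qquad(\text{all }M,\ \operatorname{rank}D\le2r), \tag{5}$$

$$\|\nabla f(M)\|^2\le K\|M-M^\star\|^2\qquad(\operatorname{rank}M\le r). \tag{6}$$

For noiseless least squares, (5) is a rescaled RIP with a fixed constant, and it implies (6) with $K=4\|\mathcal A\|_{\rm op}^2$. We continue to write $h(X)=f(XX^\top)$.

Let $K\ge4\cdot10^4$, $n=r\lfloor K/4\rfloor$ and $\varepsilon=1/50$. For an orthogonal projector $\Pi$ of rank $r$, define

$$f_0(M)=\frac{(\operatorname{tr}M-r)^2}{2r}+\frac{\|M\|^2}2,\qquad\psi(M)=\frac{\langle M,\Pi\rangle/\sqrt r-\varepsilon\|M\|}{1-\varepsilon},\qquad f_\Pi=f_0-\tfrac12\max(\psi,0)^2.$$

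**Proposition 5.1.** *The function $f_\Pi$ belongs to $\mathcal F(r,K)$, with $M^\star=\Pi$. If $\Pi$ is uniformly random and $M\neq0$ is fixed, then $\mathbb P(\psi(M)\ge0)\le e^{-cnr}$ for an absolute constant $c>0$.*

The proof, in Appendix B.1, bounds second derivatives along lines and applies concentration on the rotation group.

### 5.2 Encoding Max-Cut in Rank-One Sensing

**Proposition 5.2.** *Fix a degree bound and an integer $a_0\ge2$. Consider a graph obeying that bound on $N$ vertices, where $N$ is a large perfect square. In polynomial time one can sample a rational instance of (P) with $r=1$, a point $\hat x$, and numbers $\mu,K$ with $N\le K\le N\operatorname{polylog}N$. With probability at least $2^{-O(N/\log^{a_0-1}N)}$, all of the following hold.*

1. *The instance is noiseless, (1) holds, and $\|\mathcal A\|_{\rm op}^2\le\mu K$.*
2. *The point $\hat x$ is a strict local minimum with $h(\hat x)>0$.*
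3. *For every $x$ with $h(x)<h(\hat x)$, the signs of $N$ designated coordinates of $x$ form a cut within $o(N)$ edges of the maximum.*

The proof is in Appendix B.2. We isolate one near-optimal cut and describe it by quadratic equations. We then lift these equations once, to obtain (1) for *all* matrices of rank two.

### 5.3 Formal Theorem and Limitations of the Lower Bounds

The randomized Exponential Time Hypothesis (rETH) asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$.

**Theorem 5.3 (Optimality, formal).** *There are absolute constants $K_0$ and $a$ with the following properties.*

1. *Let $r\ge1$ and $K\ge K_0$. On $\mathcal F(r,K)$, Algorithm 1 divides the loss by four from any point using $2^{O(r^2K)}$ value and gradient queries. Conversely, suppose a randomized algorithm, given any spurious local minimum of such a loss, finds a strictly better point with probability at least $1/2$. Then it needs $2^{\Omega(r^2K)}$ queries in the worst case, even if it may query matrices of any rank.*
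2. *Assume rETH. Consider inputs consisting of a rational noiseless instance of (P) with $r=1$, a number $\mu$ satisfying (1), an integer $K\ge\max(K_0,\|\mathcal A\|_{\rm op}^2/\mu)$, and a strict spurious local minimum $\hat x$. No randomized algorithm finds $x$ with $h(x)<h(\hat x)$, with probability at least $1/2$, in time $2^{K/\log^aK}$ times a polynomial in the input length.*

*Proof.* **Upper bound in part 1.** By (6), $\nabla f(M^\star)=0$. Integrating (5) gives $d^2/20\le h(X)\le2d^2$, where $d=\|XX^\top-M^\star\|$. Take $R^2=20h(\hat X)$ and $ZZ^\top=M^\star$. At the point from Corollary 4.4, inequalities (5) and (6) yield

$$d^2/10\le14R\sqrt{rK/p}\;d.$$

Thus $h(X)\le784000\,(rK/p)\,h(\hat X)$, and $p=\lceil4\cdot10^6rK\rceil$ suffices.

**Lower bound in part 1.** A matrix of rank at most $r$ satisfies $\|M\|^2\ge(\operatorname{tr}M)^2/r$. Hence $f_0(XX^\top)\ge r/4$, with equality at $\hat X=2^{-1/2}[I_r\ \ 0]^\top$. If $\psi(\hat X\hat X^\top)<0$, then $\hat X$ is a spurious local minimum for $f_\Pi$.

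Run an algorithm that makes at most $Q$ queries against $f_0$, starting from $\hat X$, and draw $\Pi$ independently. By Proposition 5.1, with probability at least $1-(Q+2)e^{-cnr}$ we have $\psi(\hat X\hat X^\top)<0$, and $\psi\le0$ at all queries and at the output. On this event, the run against $f_\Pi$ is identical and fails. Success with probability $1/2$ therefore forces $Q+2\ge e^{cnr}/2$. Finally, $nr=r^2\lfloor K/4\rfloor$.

**Part 2.** By the sparsification lemma [18], rETH rules out time $2^{o(\nu)}$ for formulas with $\nu$ clauses. We use the following standard consequence of Dinur's quasi-linear PCP theorem [19] and the linear-size reductions of [20]. There is a constant $\gamma>0$ and a polynomial-time map from such formulas to pairs consisting of a bounded-degree graph and a threshold $T$. The graph has $N$ vertices, with $\nu\le N\le\nu\operatorname{polylog}\nu$. Its maximum cut is at least $T$ if the formula is satisfiable, and at most $T-\gamma N$ otherwise.

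Add isolated vertices to make $N$ a square, adjusting $\gamma$. Choose $a_0$ so that the probability in Proposition 5.2 is $2^{-o(\nu)}$. Then choose $a$ so that $K/\log^aK=o(\nu)$.

Sample an instance, run the supposed algorithm up to its time limit, and read off a cut. Accept if the cut has more than $T-\gamma N$ edges. Unsatisfiable formulas are never accepted, and satisfiable ones are accepted with probability at least $2^{-o(\nu)}$. Repeating $2^{o(\nu)}$ times contradicts rETH. ∎

The two parts have different scopes. Part 1 is unconditional and tight in both $r$ and $K$, but its hard losses are not quadratic. Part 2 concerns (P) itself, but it is conditional, loses logarithmic factors in the exponent, and uses instances whose RIP constant tends to one.

## 6 Conclusions

Every spurious local minimum of matrix sensing can be escaped deterministically at the original rank, for every RIP constant below one. In the noiseless case, $2^{O(r^2K)}$ gradient evaluations reduce the loss by a constant factor. This exponent is optimal in the oracle model for general losses. Under rETH it is also optimal, up to logarithmic factors, for rank-one sensing. Whether the factor $r^2$ is necessary for quadratic losses remains open.

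## References

1. T. Shen, J. Yang, J. He, K. Gao, Z. Zheng, Z. Ma. Escaping local minima provably in non-convex matrix sensing: a deterministic framework via simulated lifting. arXiv:2602.05887, 2026.
2. Z. Ma, I. Molybog, J. Lavaei, S. Sojoudi. Over-parametrization via lifting for low-rank matrix sensing: conversion of spurious solutions to strict saddle points. ICML, 2023.
3. R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. Math. Program., 2025.
4. R. Y. Zhang, C. Josz, S. Sojoudi, J. Lavaei. How much restricted isometry is needed in nonconvex matrix recovery? NeurIPS, 2018.
5. T. T. Cai, A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Inf. Theory, 2014.
6. R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.
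7. K. Axiotis, M. Sviridenko. Local search algorithms for rank-constrained convex optimization. ICLR, 2021.
8. H. Lin, V. Mirrokni, D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
9. W. Fernandez de la Vega, M. Karpinski, R. Kannan, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. STOC, 2005.
10. M. Bernasconi, G. Malavolta. Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability. arXiv:2610.03637, 2026.
11. F. Ban, D. Woodruff, Q. Zhang. Regularized weighted low rank approximation. NeurIPS, 2019.
12. J. Zhang, S. Fattahi, R. Y. Zhang. Preconditioned gradient descent for over-parameterized nonconvex matrix factorization. NeurIPS, 2021.
13. R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. ICML, 2017.
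14. E. J. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 2011.
15. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
16. N. Ta-Shma. A simple proof of the Isolation Lemma. ECCC TR15-080, 2015.
17. A. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. J. ACM, 2013.
18. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 2001.
19. I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.
20. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. J. Comput. Syst. Sci., 1991.
21. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

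## Appendix A: Additional Details of Section 4

### A.1 Proof of Lemma 4.2

Put $\Delta=\hat X-Z$ and $\Sigma=\hat X+Z$, so that $\Sigma\Delta^\top+\Delta\Sigma^\top=2(\hat X\hat X^\top-ZZ^\top)$. By the choice of $Z$, the matrix $\Delta^\top\Sigma$ is symmetric. Therefore

$$4R^2\ge\|\Sigma\Delta^\top+\Delta\Sigma^\top\|^2=2\langle\Sigma^\top\Sigma,\Delta^\top\Delta\rangle+2\|\Delta^\top\Sigma\|^2.$$

Since $\hat X^\top Z\succeq0$, we have $\Sigma^\top\Sigma\succeq\hat X^\top\hat X$ and $\Sigma^\top\Sigma\succeq\Delta^\top\Delta$. Hence both $\langle\hat X^\top\hat X,\Delta^\top\Delta\rangle$ and $\|\Delta^\top\Delta\|^2$ are at most $2R^2$. Using $\operatorname{tr}(\Delta^\top\Delta)\le\sqrt r\,\|\Delta^\top\Delta\|$, we obtain

$$\Phi(\hat X)=\langle\hat X^\top\hat X,\Delta^\top\Delta\rangle+\frac R{\sqrt r}\operatorname{tr}(\Delta^\top\Delta)\le(2+\sqrt2)R^2.\qquad∎$$

### A.2 Proof of Proposition 4.3

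Suppose that no move lowers $\Phi$ by at least $\rho^2$ times its cost. Put $\Delta=X-Z$ and $Y=\Delta P$. From $XX^\top-ZZ^\top=X\Delta^\top+\Delta X^\top-\Delta\Delta^\top$ we get

$$\langle S,XX^\top-ZZ^\top\rangle=2\langle G,Y\rangle-\langle S,\Delta\Delta^\top\rangle. \tag{7}$$

We will use the bound $\|P^{-2}\|_{\rm op}\le\sqrt r/R$ for both terms.

**The linear term.** If $G\neq0$, the gradient move lowers $\Phi$ by $2\rho\langle G,Y\rangle/\|G\|-\rho^2$. In all cases, then, $\langle G,Y\rangle\le\rho\|G\|$.

We have $\|\hat XP^{-1}\|\le\sqrt r$ and $\|(X-\hat X)P\|\le\sqrt{\Phi(X)}+\sqrt{\Phi(\hat X)}\le4R$. Hence $\|XP^{-1}\|\le5\sqrt r$, and

$$2\langle G,Y\rangle\le10\rho\sqrt r\,\|S\|_{\rm op}\le\frac{10R}{\sqrt p}\|S\|_{(p)}. \tag{8}$$

**The quadratic term.** Let $y_j=\langle W_j,Y\rangle/\rho$. We claim that $\sum_{j\le kr}y_j^2<2kr$ for every $1\le k\le n$.

Suppose this fails for some $k$. For $j\le kr$, let $a_j$ be $y_j$ rounded toward zero. Then

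$$y_j^2-(y_j-a_j)^2\ge\max\{y_j^2-1,\ |a_j|\}.$$

Pad $a$ with zeros to length $c=\max\{kr,\|a\|_1\}$. The resulting spectral move has cost $c$ and lowers $\Phi$ by at least $c\rho^2$. This contradiction proves the claim.

Put $m_i=\|u_i^\top Y\|^2$. The claim and the bound $\|Y\|^2\le4R^2$ give

$$\sum_{i\le k}m_i\le\frac{2R^2}p\min(k,2p).$$

The numbers $s_i=\max(-\lambda_i,0)$ are nonincreasing. Set $s_i=0$ for $i>n$. Summation by parts yields

$$\sum_is_im_i=\sum_{k\le n}(s_k-s_{k+1})\sum_{i\le k}m_i\le\frac{2R^2}p\sum_{i\le2p}s_i\le\frac{4R^2}p\sum_{i\le p}s_i\le\frac{4R^2}{\sqrt p}\|S\|_{(p)}.$$

Since $\|u_i^\top\Delta\|^2\le(\sqrt r/R)\,m_i$, it follows that

$$-\langle S,\Delta\Delta^\top\rangle\le\sum_is_i\|u_i^\top\Delta\|^2\le4R\sqrt{r/p}\;\|S\|_{(p)}. \tag{9}$$

Substituting (8) and (9) into (7) proves (3). ∎

## Appendix B: Additional Details of Section 5

### B.1 Proof of Proposition 5.1

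The function $f_\Pi$ is $C^1$, including at zero, where the subtracted term has gradient $O(\|M\|)$. We have $\psi(\Pi)=\sqrt r$ and $\nabla\psi(\Pi)=\Pi/\sqrt r$. Hence $f_\Pi(\Pi)=0$ and $\nabla f_\Pi(\Pi)=0$.

**Curvature.** Let $\phi=\frac12\|M\|^2-\frac12\max(\psi,0)^2$. Fix a line with unit direction $D$, and put $t=\langle D,\Pi\rangle/\sqrt r\in[-1,1]$. Primes denote derivatives along the line.

Since $\psi$ is concave, it is positive on an interval of the line, and $M\ne0$ there. On that interval, $\psi\le\|M\|$ gives

$$0\le-\psi\psi''\le\frac\varepsilon{1-\varepsilon},\qquad\text{and}\qquad(\psi')^2\le\Big(\frac{|t|+\varepsilon}{1-\varepsilon}\Big)^2\le t^2+\frac1{10}.$$

Outside its closure, $\phi''=1$. Thus, except at no more than two points of the line,

$$1-t^2-\tfrac1{10}\le\phi''\le2.$$

In particular, $\nabla\phi$ is 2-Lipschitz.

Now let $\operatorname{rank}D\le2r$ and $\tau=\operatorname{tr}D/\sqrt r$, so that $\tau^2\le2$. The matrix $D-t\Pi/\sqrt r$ has rank at most $3r$ and squared norm $1-t^2$. Taking its trace gives $|t|\le|\tau|+\sqrt{3(1-t^2)}$. By Cauchy–Schwarz, $t^2\le4(\tau^2+1-t^2)$, and so $\tau^2+1-t^2\ge1/5$. Therefore $f_\Pi''=\tau^2+\phi''\in[1/10,4]$. Integration proves (5).

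**Gradient size.** If $\operatorname{rank}M\le r$, then

$$\|\nabla f_\Pi(M)\|\le\frac{\sqrt n}r|\operatorname{tr}(M-\Pi)|+2\|M-\Pi\|\le\big(\sqrt{2n/r}+2\big)\|M-\Pi\|\le\sqrt K\,\|M-\Pi\|.$$

This is (6).

**Concentration.** Normalize $\|M\|=1$ and write $\Pi=O\Pi_0O^\top$, with $O$ uniform on $SO(n)$. The function $O\mapsto\langle M,\Pi\rangle/\sqrt r$ is $(2/\sqrt r)$-Lipschitz. Its mean is $\sqrt r\operatorname{tr}M/n\le\sqrt{r/n}\le\varepsilon/2$.

For $n\ge3$, an $L$-Lipschitz function on $SO(n)$ exceeds its mean by $s$ with probability at most $e^{-c'ns^2/L^2}$, for an absolute $c'>0$ [15, Chapter 5]. Taking $s=\varepsilon/2$ completes the proof. ∎

### B.2 Proof of Proposition 5.2

Throughout, $N$ is large, and constants may depend on $a_0$ and the degree bound.

#### B.2.1 Isolating a Cut

Let $\ell=\lceil\log^{a_0}N\rceil$, $k=\lfloor N/\ell\rfloor$ and $s_0=\lfloor k/\log^2N\rfloor$. Draw the following independently and uniformly:

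$$w\in\{-\ell,\dots,\ell\}^N,\quad B\in\{\pm1\}^{k\times N},\quad v\in\{-N^2,\dots,N^2\},\quad g\in\{-N,\dots,N\}^k.$$

For $\sigma\in\{\pm1\}^N$, put $F_w(\sigma)=\ell^2\operatorname{cut}(\sigma)+\langle w,\sigma\rangle$. Call the sample *good* if there is $\sigma^\star\in\{\pm1\}^N$ such that:

- **(G1)** $F_w(\sigma^\star)-F_w(\sigma)\ge\|\sigma^\star-\sigma\|_1$ for all $\sigma$.
- **(G2)** $v=F_w(\sigma^\star)$ and $g=B\sigma^\star$.
- **(G3)** $\|B\|_{\rm op}\le C\sqrt N$, and $\|Bu\|\ge\frac12\sqrt k\,\|u\|$ for all $s_0$-sparse $u$.

For a suitable absolute $C$, condition (G3) holds with probability $1-o(1)$. This follows from the standard norm and restricted isometry bounds for random sign matrices [21], because $k/(s_0\log N)\to\infty$.

For (G1) we adapt the injection of [16]. Given $w'\in\{-\ell+1,\dots,\ell-1\}^N$, choose a maximizer $\sigma^\star$ of $F_{w'}$ and set $w=w'+\sigma^\star$. Then (G1) holds, because $\langle\sigma^\star,\sigma^\star-\sigma\rangle=\|\sigma^\star-\sigma\|_1$. The map $w'\mapsto w$ is injective, since $\sigma^\star$ is the unique maximizer of $F_w$. So (G1) has probability at least $\big(\frac{2\ell-1}{2\ell+1}\big)^N$.

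Given such a $w$ and any $B$, condition (G2) has probability $(2N^2+1)^{-1}(2N+1)^{-k}$. The sample is therefore good with probability at least $2^{-O(N\log N/\ell)}$.

Assume from now on that it is good. Since $|\langle w,\sigma\rangle|\le\ell N$, the cut $\sigma^\star$ is within $2N/\ell$ edges of the maximum.

#### B.2.2 Quadratic Equations and Their Lifting

Let $\mathsf L$ be the graph Laplacian. For $x=(x_0,\bar x)\in\mathbb C^{N+1}$, define

$$q_i(x)=x_i^2-\frac{x_0^2}N\quad(1\le i\le N),\qquad q_B(x)=x_0\Big(\frac{B\bar x}{\sqrt N}-\frac{x_0g}N\Big),$$

$$q_F(x)=\frac{\ell^2}4\bar x^\top\mathsf L\bar x+\frac{x_0\,w^\top\bar x}{\sqrt N}-\frac{vx_0^2}N.$$

Put $z_\sigma=(1,\sigma/\sqrt N)$ and $z=z_{\sigma^\star}$, so that $\|z\|^2=2$. All the forms vanish at $z$, and $q_F(z_\sigma)=(F_w(\sigma)-v)/N$.

Using their symmetric coefficient matrices, regard the forms as linear functions of a matrix $E$, with $q(xx^\top)=q(x)$. Define a linear map and a seminorm by

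$$\mathcal Q(E)=\Big(q_1(E),\dots,q_N(E),\frac{q_F(E)}{\ell^2\sqrt N},q_B(E)\Big),\qquad[E]=\sum_i|q_i(E)|+|q_F(E)|+\|q_B(E)\|.$$

The coefficient matrix of $q_F$ has operator norm $O(\ell^2)$. Also $\|g\|\le CN$ and $\sum_i|q_i(E)|\le\sum_{i\ge0}|E_{ii}|\le\|E\|_*$. These facts give

$$\|\mathcal Q\|_{\rm op}=O(1),\qquad[E]\le3\ell^2\sqrt N\,\|\mathcal Q(E)\|,\qquad[E]\le O(\ell^2)\|E\|_*. \tag{10}$$

A self-adjoint operator $D$ on $\mathbb R^{(N+1)\times(N+1)}$ is also a tensor with four indices. Let $\operatorname{sym}D$ be its average over all permutations of these indices. The rank of $D$ always means its rank as an operator. Set

$$\mathcal B(D)=(D-\operatorname{sym}D,\ \mathcal Q\circ D).$$

Then $\|\mathcal B\|_{\rm op}=O(1)$ and $\mathcal B(z^{\otimes4})=0$. The next two lemmas show that $z^{\otimes4}$ is essentially the only direction of rank at most two on which $\mathcal B$ is small.

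**Lemma B.1 (Reduction to a plane).** *Suppose $\operatorname{rank}D\le2$ and $\|D-\operatorname{sym}D\|\le\eta$, where $\eta>0$. Then $D$ is within $O(\eta)$ of a self-adjoint operator of rank at most two whose range consists of symmetric matrices supported on a single plane $W\subset\mathbb R^{N+1}$.*

*Proof.* Compressing $D$ to the space of symmetric matrices is an orthogonal projection that fixes $\operatorname{sym}D$. It moves $D$ by at most $\eta$ and preserves both hypotheses. We may thus assume

$$D=c_1E_1\otimes E_1+c_2E_2\otimes E_2,$$

with $E_1,E_2$ symmetric and orthonormal.

Let $\xi$ be a standard Gaussian vector. Let $\Gamma$ be the Gram matrix of $E_1\xi$ and $E_2\xi$, and let $\omega$ be its least eigenvalue. Isserlis' formula gives

$$\mathbb E\det\Gamma=1+2\|E_1E_2\|^2-2\big\|\tfrac12(E_1E_2+E_2E_1)\big\|^2\ge1.$$

The trace of $\Gamma$ is a nonnegative combination of squared standard Gaussians with total weight 2. Hence $\mathbb E(\operatorname{tr}\Gamma)^3\le8\cdot15=120$. Since $\det\Gamma\le\omega^{1/2}(\operatorname{tr}\Gamma)^{3/2}$, Cauchy–Schwarz gives $\mathbb E\omega\ge1/120$.

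The quantity $\epsilon=\|(D-\operatorname{sym}D)(\xi,\cdot,\cdot,\cdot)\|$ satisfies $\mathbb E\epsilon^2\le\eta^2$. We can therefore fix $\xi$ with $\epsilon<11\eta\sqrt\omega$. Let $W=\operatorname{span}(E_1\xi,E_2\xi)$, and let $J$ be the projector onto $W^\perp$.

The three-index tensor $\sum_jc_j(E_j\xi)\otimes E_j$ is within $\epsilon$ of a symmetric tensor. Applying $J$ to its first index gives zero, so applying $J$ to its second index gives norm at most $2\epsilon$. Therefore

$$\omega\sum_jc_j^2\|JE_j\|^2\le4\epsilon^2,\qquad\text{and so}\qquad|c_j|\,\|JE_j\|\le22\eta.$$

Replacing each $E_j$ by $(I-J)E_j(I-J)$ changes $D$ by $O(\eta)$. ∎

**Lemma B.2 (Rigidity).** *There is a constant $a_1$ such that the following holds for all large $N$ and all good samples. Put $\eta=N^{-1/2}\log^{-a_1}N$. If $\operatorname{rank}D\le2$, $\|D\|=1$ and $\|\mathcal B(D)\|\le\eta$, then $D$ is within $1/\log N$ of $z^{\otimes4}/4$ or of $-z^{\otimes4}/4$.*

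*Proof.* Call a sequence *negligible* if it is $O(\log^{-j}N)$ for every fixed $j$, and write $\approx$ for a negligible difference. Negligibility is preserved by square roots and by polylogarithmic factors.

Suppose the lemma fails. Choosing a counterexample for each $a_1=1,2,\dots$ gives a sequence with $N\to\infty$ and $\sqrt N\|\mathcal B(D)\|\approx0$. We show that $D\approx\pm z^{\otimes4}/4$ along it, which is a contradiction.

**Step 1: if $x\in\mathbb C^{N+1}$ is a unit vector and $[xx^\top]\approx0$, then $x\approx x_0z$.** Choose $\sigma_i\in\{\pm1\}$ to minimize $|x_i-\sigma_ix_0/\sqrt N|$. Then

$$\|x-x_0z_\sigma\|^2\le\sum_i|q_i(x)|\approx0.$$

So $|x_0|^2\approx1/2$, and the last bound in (10) gives $q_F(z_\sigma)\approx0$. By (G1) and (G2),

$$\|z_\sigma-z\|^2=2\|\sigma-\sigma^\star\|_1/N\le2|q_F(z_\sigma)|\approx0.$$

**Step 2: if $u\in\mathbb C^{N+1}$ and $[zu^\top+uz^\top]\approx0$, then $u\approx u_0z$.** Since $[zz^\top]=0$, we may subtract $u_0z$ and assume $u_0=0$. The forms $q_i$ then give $\|\bar u\|_1/\sqrt N\approx0$, and $q_B$ gives $\|B\bar u\|/\sqrt N\approx0$.

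Write $\bar u=u'+u''$, where $u'$ keeps the $s_0$ entries of largest modulus. Then $\|u''\|\le\|\bar u\|_1/\sqrt{s_0}\approx0$. Condition (G3) extends to complex vectors by taking real and imaginary parts. It gives

$$\tfrac12\sqrt k\,\|u'\|\le\|B\bar u\|+C\sqrt N\|u''\|,$$

so $u'\approx0$ as well.

**Step 3: the second eigenvalue of $D$ is negligible.** By Lemma B.1 and $\|\mathcal B\|_{\rm op}=O(1)$, we may assume

$$D=c_1E_1\otimes E_1+c_2E_2\otimes E_2,\qquad|c_1|\ge|c_2|,\qquad c_1^2+c_2^2\approx1,$$

while keeping $\sqrt N\|\mathcal B(D)\|\approx0$. Here $E_1,E_2$ are orthonormal symmetric matrices supported on a plane $W$. Since $c_j\mathcal Q(E_j)=(\mathcal Q\circ D)(E_j)$, the bounds (10) give $|c_j|\,[E_j]\approx0$.

Suppose $c_2$ is not negligible. Pass to a subsequence on which $1/|c_2|$ is at most polylogarithmic. Then $[E]\approx0$ for every $E$ of bounded norm in the complex span $\mathcal E$ of $E_1$ and $E_2$.

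The determinant on $W$ is a quadratic form on the two-dimensional space $\mathcal E$, so it has a nontrivial zero. Thus $xx^\top\in\mathcal E$ for some unit vector $x$ in the complexification of $W$. Complete $x$ to a Hermitian orthonormal basis $x,u$ of that space. Then $\mathcal E$ contains a matrix

$$E=\alpha(xu^\top+ux^\top)+\beta uu^\top,\qquad|\alpha|^2+|\beta|^2=1.$$

It therefore also contains $\alpha^2xx^\top+\beta E=(\alpha x+\beta u)(\alpha x+\beta u)^\top$.

By Step 1, the unit vectors $x$ and $\alpha x+\beta u$ are both at negligible distance from the line $\mathbb Cz$. Hence $\beta\approx0$, and (10) gives $[zu^\top+uz^\top]\approx0$. By Step 2, $u$ is also at negligible distance from $\mathbb Cz$. This contradicts the orthogonality of $x$ and $u$, so $c_2\approx0$.

**Step 4: conclusion.** Write $E_1=\alpha xx^\top+\beta x'x'^\top$, with $x,x'$ real and orthonormal and $|\alpha|\ge|\beta|$. The tensor $E_1\otimes E_1$ takes the value $\alpha\beta$ at $(x,x,x',x')$ and the value $0$ at $(x,x',x,x')$. It is at negligible distance from a symmetric tensor, so $\beta\approx0$.

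Thus $D\approx\pm x^{\otimes4}$ and $[xx^\top]\approx0$. Step 1 gives $x\approx\pm z/\sqrt2$, as required. ∎

#### B.2.3 The Sensing Instance

Take $\eta$ from Lemma B.2, and let $\zeta\in[\eta/30,\eta/10]$ be a power of $1/2$. Set $n=(N+1)^2+1$. Write a symmetric matrix as $M=\begin{pmatrix}D&d\\d^\top&t\end{pmatrix}$ with $t\in\mathbb R$, and define

$$\mathcal A(M)=\big(\mathcal B(D),\ d,\ D_{0000}+t,\ \zeta t\big),\qquad b=(0,\ 0,\ 1+\zeta^2,\ 0).$$

These data are rational because $N$ is a square.

**Property 1.** The rank-one matrix $M^\star$ with $D=(1+\zeta^2)z^{\otimes4}$, $d=0$ and $t=0$ is positive semidefinite and satisfies $\mathcal A(M^\star)=b$. Also $\|\mathcal A\|_{\rm op}=O(1)$.

If $\operatorname{rank}M\le2$, then $\operatorname{rank}D\le2$, and Lemma B.2 gives

$$\|D\|\le\max\{\|\mathcal B(D)\|/\eta,\ 5|D_{0000}|\}.$$

Each of $|t|$, $|D_{0000}|$ and $\|d\|$ is $O(\|\mathcal A(M)\|/\zeta)$. So (1) holds with $\mu$ a fixed multiple of $\zeta^2$. We may take $K$ to be a fixed multiple of $\zeta^{-2}$, which lies between $N$ and $N\operatorname{polylog}N$.

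**Property 2.** Write $x=(y,s)$, with $y\in\mathbb R^{(N+1)\times(N+1)}$ and $s\in\mathbb R$. Then

$$2h(x)=\|\mathcal B(y\otimes y)\|^2+s^2\|y\|^2+(y_{00}^2+s^2-1-\zeta^2)^2+\zeta^2s^4.$$

Let $\hat x=(0,1)$, so that $2h(\hat x)=\zeta^2+\zeta^4>0$. We have the identity

$$(s^2-1-\zeta^2)^2+\zeta^2s^4=2h(\hat x)+(1+\zeta^2)(s^2-1)^2.$$

If $s^2\ge3/4$, then $s^2\|y\|^2+2(s^2-1-\zeta^2)y_{00}^2\ge\|y\|^2/5$. In that case

$$2h(x)\ge2h(\hat x)+\|y\|^2/5+(s^2-1)^2. \tag{11}$$

Hence $\hat x$ is a strict local minimum.

**Property 3.** Suppose $h(x)<h(\hat x)$. By (11), $s^2<3/4$. Each block of the residual has norm at most $2\zeta$. Therefore

$$y_{00}^2\ge\tfrac14-2\zeta\ge\tfrac15,\qquad\|\mathcal B(y\otimes y)\|\le2\zeta\le\eta\|y\|^2.$$

By Lemma B.2, the tensor $y\otimes y/\|y\|^2$ is within $1/\log N$ of $\pm z^{\otimes4}/4$.

Compare the entries indexed by $(0,0,0,i)$. Up to a global sign, the signs of $y_{01},\dots,y_{0N}$ agree with $\sigma^\star$ in all but at most $16N/\log^2N$ places. The graph has bounded degree, so they define a cut within $o(N)$ edges of the maximum. ∎

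**Remark B.3.** These instances also show, unconditionally, that the closed-form points of [1] can fail when the annulus hypothesis is dropped. At $\hat x$, the gradient is $-\zeta^2uu^\top$, where $u$ is the coordinate vector of $y_{00}$. The matrix $E$ of Section 2.2 satisfies $E\hat x=u/2$. All candidates in [1] therefore lie in $\operatorname{span}(\hat x,u)$. This plane contains no point below $\hat x$, since any such point has $y\neq0$ and $y_{00}^2/\|y\|^2=1/4+o(1)$.
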